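\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Seedless Distribution-Agnostic Database De-Anonymization Nearly Attains the Bayes Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bakirtas and Erkip showed that, with the help of seeds, i.i.d.\ databases subject to noise and column repetitions can be matched up to capacity without knowing the distributions. We prove a stronger statement, about the error probability itself and without seeds. Let the law of a pair of matching rows lie in an arbitrary class whose metric entropy is $o(m)$, where $m$ is the number of rows. We construct one scheme whose error, under every law in the class, is at most $o(1)$ above that of the optimal matcher which knows the law and faces $(1+o(1))m$ rows. In the column repetition model both $o(1)$ terms are exponentially small in the number of columns, for every repetition pattern. The capacity, a strong converse and the second-order rate follow. For the capacity alone, entropy $o(m\log m)$ suffices, and a single seedless scheme achieves it for all jointly stationary ergodic data and noise. Neither entropy condition can be relaxed in general.
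\end{abstract}

\section{Introduction}
\label{sec:intro}
Personal records are routinely released after names have been removed and entries perturbed. Attacks on real data have shown that such records can often be re-identified by comparison with a second, labeled database~\cite{sweeney,narayanan}. When the joint law of the two databases is known, the limits of this comparison are described by the theory of \emph{database matching}, or \emph{alignment}~\cite{cullina,shirani,dai}.

Bakirtas and Erkip~\cite{BEknown} found the matching capacity when, in addition to noise, the $n$ columns undergo random deletions and replications. In~\cite[Theorem~1]{BE} they proved that for i.i.d.\ entries and memoryless noise this capacity, $I(X;Y^S|S)$, is achievable without knowing the distributions, given $\omega(\log n)$ correctly matched row pairs, called \emph{seeds}. More recently, Wang and Hu~\cite{WH} attained known-law thresholds without seeds for Gaussian databases with an unknown law. Their Corollary~2 covers any family of $2^{o(m\log m)}$ centered nonsingular Gaussian laws, where $m$ is the number of rows. These results locate thresholds to first order in $\log m$. They leave open the possibility that an informed attacker handles a database larger by a diverging factor $m^{o(1)}$, and they do not compare error probabilities at the threshold. They also rely on a particular form of the law.

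In this paper we compare the agnostic attacker directly with an \emph{oracle}, the Bayes-optimal matcher that is told all distributions and the repetition pattern. For any class of laws with metric entropy $o(m)$, we show that having neither this knowledge nor seeds costs at most a factor $1+o(1)$ in the number of rows and $o(1)$ in error probability. The difficulty is that unmatched data need not determine the joint law, and that the Bayes rule couples all rows, so it may be sensitive to small modeling errors. We show that unmatched data do determine the part of the law that matters for matching. We then stabilize the Bayes rule by adding synthetic rows, some of which have no partner.

Inference from unmatched data was studied by DeGroot and Goel~\cite{degroot} under the name of broken samples. Our proof also uses several known tools: minimum-distance estimation~\cite{yatracos}, the exponential mechanism and its use for reusing data~\cite{mcsherry,dwork}, the pinning argument~\cite{montanari}, and disagreement paths in monomer-dimer systems~\cite{heilmann,vandenberg}. Fan, Wee and Yang~\cite{fan} showed, for a known one-dimensional geometric model, that unmatched points make the matching posterior local. Our use of partnerless rows rests on the same phenomenon.

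Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:main} states the main result, describes the scheme and gives the proof. Section~\ref{sec:large} treats larger classes and shows that the entropy conditions are sharp. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the Appendix.

\noindent{\em Notation:} We write $[m]=\{1,\dots,m\}$ and $a_+=\max(a,0)$. The logarithms $\log$ and $\ln$ are binary and natural. $\TV$ is total variation distance, $D(\cdot\|\cdot)$ is relative entropy in bits, and $\Phi$ is the standard normal distribution function. Constants in $O(\cdot)$ are absolute.

\section{Problem Formulation}
\label{sec:problem}
We treat an entire row as one letter. This makes the model of~\cite{BE} a special case.

\begin{defn}{\textbf{(Row Law)}}
A \emph{row law} is a distribution $P$ on $\mathcal A\times\mathcal B$, where $\mathcal A,\mathcal B$ are finite sets of any size. Its marginals are $P_1,P_2$. We set
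\[
L_P(x,y)=\frac{P(x,y)}{P_1(x)P_2(y)},\qquad \imath_P=\log L_P,
\]
with $0/0=0$. Where $\imath_P$ appears as a random variable, its argument has law $P$.
\end{defn}

\begin{defn}{\textbf{(Database Pair)}}
A \emph{database pair} of size $m$ is an element $\D=(\mathbf X,\mathbf Y)$ of $\mathcal A^m\times\mathcal B^m$. We call $\mathbf X$ and $\mathbf Y$ its \emph{sides}. It is \emph{generated by $P$}, and written $\D_P$, if the \emph{true pairs} $(X_i,Y_{\sigma(i)})$, $i\in[m]$, are i.i.d.\ with law $P$, where $\sigma$ is a uniform permutation independent of them.
\end{defn}

\begin{defn}{\textbf{(Matching Error and Oracle Error)}}
A \emph{scheme} $\psi$ is a possibly randomized map from $\D$ to a function $\hat\sigma:[m]\to[m]\cup\{0\}$, where $0$ means no decision. Its error and the \emph{oracle error} are
\[
\err_m(\psi,P)=\Pr(\hat\sigma(I)\ne\sigma(I)),\qquad \err^*_m(P)=\min_\psi\err_m(\psi,P),
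\]
where $I$ is uniform on $[m]$.
\end{defn}

This is the error criterion of~\cite{BE}. The minimizing scheme depends on $P$. Seeds are further independent samples from $P$, so they cannot bring the error below $\err_m^*(P)$. The function $\err^*_m(P)$ is continuous in $P$, being a minimum of finitely many polynomials. It is nondecreasing in $m$, since the oracle can append a synthetic true pair and shuffle both sides.

\begin{defn}{\textbf{(Column Repetition Model~\cite{BE})}}
\label{def:rep}
Fix a finite alphabet $\mathcal X$ and an integer $s_{\max}$. A row of $\mathbf X$ has $n$ i.i.d.\ entries with law $p_X$. Given a \emph{pattern} $s^n\in\{0,\dots,s_{\max}\}^n$, common to all rows, its partner is formed by repeating the $j$th entry $s_j$ times and passing each copy independently through a channel $p_{Y|X}$ on $\mathcal X$. The resulting row law is $P_{s^n}$. When the pattern $S^n$ is i.i.d.\ with law $p_S$, we write
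\[
\bar\err_m(\psi)=\E\,\err_m(\psi,P_{S^n}),\qquad \bar\err^*_m=\E\,\err^*_m(P_{S^n}).
\]
The \emph{growth rate} of $m=m_n$ is $R=\lim\frac1n\log m_n$.
\end{defn}

\begin{defn}{\textbf{(Covering Number)}}
For a class $\mathcal P$ of row laws on $\mathcal A\times\mathcal B$, $N(\mathcal P,r)$ is the least size of a list of row laws such that each $P\in\mathcal P$ is within total variation $r$ of a member of the list. Its logarithm is the \emph{metric entropy}.
\end{defn}

\begin{rem}{\textbf{(Assumptions)}}
The agnostic scheme knows a class $\mathcal P$ containing the true law, and has no seeds. In Definition~\ref{def:rep} this means that it knows only $\mathcal X$ and $s_{\max}$, which are also known in~\cite{BE}.
\end{rem}

\begin{defn}{\textbf{(Unmatched Distance)}}
For database pairs of equal size, $\Delta(\D,\D')$ is the least number of rows of $\D$, counted over both sides, that must be changed to obtain $\D'$ up to reordering of each side. Equivalently, it is half the $\ell_1$ distance between the histograms of row values, summed over the two sides. For random database pairs, $\W(\D,\D')$ is the minimum of $\E\Delta$ over all couplings. For row laws,
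\[
d(P,Q)=\tfrac1m\W(\D_P,\D_Q).
\]
\end{defn}

Both $\W$ and $d$ are pseudometrics. Jensen's inequality and a maximal coupling of the true pairs give, respectively,
\begin{equation}
\TV(P_1,Q_1)+\TV(P_2,Q_2)\le d(P,Q)\le2\,\TV(P,Q).\label{eq:dTV}
\end{equation}
We will use two classical facts. Lipschitz constants refer to $\Delta$.

\begin{prop}{\textbf{(Kantorovich Duality~\cite{villani})}}
\label{prop:dual}
$\W(\D,\D')$ is the maximum of $\E\phi(\D)-\E\phi(\D')$ over $1$-Lipschitz functions $\phi$.
\end{prop}

\begin{prop}{\textbf{(Bounded Differences~\cite{mcdiarmid})}}
\label{prop:conc}
A $1$-Lipschitz $\phi$ changes by at most $2$ when one true pair is replaced, so $\E\exp(\lambda(\phi(\D_P)-\E\phi(\D_P)))\le\exp(\lambda^2m/2)$ for real $\lambda$. Consequently, for $1$-Lipschitz $\phi_1,\dots,\phi_k$,
\[
\E\max_{l\in[k]}|\phi_l(\D_P)-\E\phi_l(\D_P)|\le\sqrt{2m\ln(2k)}.
\]
\end{prop}

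\section{Main Result}
\label{sec:main}

\begin{thm}{\textbf{(Distribution-Agnostic Oracle Inequality)}}
\label{thm:main}
There is an absolute constant $c$ with the following property. Let $\mathcal P$ be any class of row laws, let $0<\epsilon\le1/4$, and suppose that
\begin{equation}
m\ge\epsilon^{-46}\ln\big(2N(\mathcal P,\epsilon^{23})\big).\label{eq:cond}
\end{equation}
Then there is a seedless scheme $\psi$ such that
\begin{equation}
\err_m(\psi,P)\le\err^*_{\lceil(1+4\epsilon)m\rceil}(P)+c\,\epsilon\qquad\text{for every }P\in\mathcal P.\label{eq:main}
\end{equation}
\end{thm}

If a sequence of classes has $\ln N(\mathcal P,r)=o(m)$ for each fixed $r>0$, then \eqref{eq:cond} holds with some $\epsilon\to0$. Nothing is assumed about the individual laws. We have not optimized the exponents. In the setting of~\cite{BE} the theorem gives the following.

\begin{thm}{\textbf{(Column Repetition Model)}}
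\label{thm:rep}
In Definition~\ref{def:rep}, let $m=m_n$ have growth rate $R\in(0,\infty)$. There is a seedless scheme $\psi$, depending only on $m,n,\mathcal X,s_{\max}$, with the following properties.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For all large $n$, simultaneously for all $p_X$, $p_{Y|X}$ and all patterns $s^n$,
\begin{equation}
\err_m(\psi,P_{s^n})\le\err^*_{\lceil(1+\eta)m\rceil}(P_{s^n})+\eta,\qquad\eta=m^{-1/50}.\label{eq:rep}
\end{equation}
\item Let the pattern be i.i.d. Let $C=I(X;Y^S|S)$ and $V$ be the mean and variance of $\log\frac{p(Y^S|X,S)}{p(Y^S|S)}$, where $X\sim p_X$ and $S\sim p_S$ are independent and $Y^S$ consists of $S$ noisy copies of $X$. Then $\bar\err_m(\psi)\to0$ if $R<C$, and $\bar\err^*_m\to1$ if $R>C$. If $V>0$, then
\begin{equation}
\bar\err_m(\psi)=\bar\err^*_m+o(1)=\Phi\Big(\frac{\log m-nC}{\sqrt{nV}}\Big)+o(1).\label{eq:normal}
\end{equation}
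\end{enumerate}
\end{thm}

Part (b) contains \cite[Theorem~1]{BE} and extends it to every seed size, including zero. The condition $V>0$ holds whenever $C>0$ and $p_S(0)>0$. By \eqref{eq:normal}, error $p\in(0,1)$ is reached at $\log m=nC+\sqrt{nV}\,\Phi^{-1}(p)+o(\sqrt n)$ by the agnostic scheme and the oracle alike. This is the analogue of the normal approximation in channel coding~\cite{ppv}. Part (a) is much finer: up to an exponentially small change in the error, the loss in $\log m$ is exponentially small in $n$, whereas equality of capacities bounds it only by $o(n)$.

Section~\ref{sub:select} estimates the row law from unmatched data, and Section~\ref{sub:robust} builds a matcher that tolerates the estimation error. Sections~\ref{sub:scheme} and~\ref{sub:proof} combine them, and Section~\ref{sub:rep} deduces Theorem~\ref{thm:rep}. Throughout, $0<\epsilon\le1/4$, $m\ge\epsilon^{-3}$ and
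\[
m'=\lceil(1+4\epsilon)m\rceil,\qquad r=\epsilon^{23},\qquad \mathcal H_Q=\{(x,y):L_Q(x,y)\ge\epsilon^{10}m\}.
\]
We call the pairs in $\mathcal H_Q$ \emph{heavy} for $Q$.

\subsection{Seedless Selection of a Row Law}
\label{sub:select}
Let $\mathcal Q$ be a list of $N=N(\mathcal P,r)$ laws covering $\mathcal P$. For each ordered pair of laws in $\mathcal Q$, fix a maximizer in Proposition~\ref{prop:dual}. Let $\mathcal F$ be the set of these at most $N^2$ functions.

\begin{alg}{\textbf{(Law Selection)}}
\label{alg:select}
Given $\D$, compute $u(Q)=\max_{\phi\in\mathcal F}|\phi(\D)-\E\phi(\D_Q)|$ for $Q\in\mathcal Q$. Output $\hat Q=Q$ with probability proportional to $\exp(-\epsilon u(Q))$.
\end{alg}

Unmatched data cannot be split into independent training and test sets. The randomization is what allows us to use the same rows for selection and for matching.

\begin{lem}{\textbf{(Law Selection)}}
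\label{lem:select}
Assume \eqref{eq:cond}, and run Algorithm~\ref{alg:select} on $\D_P$ with $P\in\mathcal P$.
\begin{enumerate}[label=\textbf{(\alph*)}]
\item Replacing one row on each side changes each output probability by a factor of at most $\exp(4\epsilon)$.
\item $\E\,d(P,\hat Q)\le11r$.
\item Let $m\xi_Q$ be the $\W$-distance between the law of $\D_P$ and its conditional law given $\hat Q=Q$. Then $\E\xi_{\hat Q}\le2r$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix~\ref{app:select}.\end{proof}

Closeness in $d$ does not imply closeness in total variation. On a fixed alphabet, for example, any two laws with the same marginals have $d\to0$ as $m\to\infty$. It does, however, control the heavy pairs.

\begin{lem}{\textbf{(Identification of Heavy Pairs)}}
\label{lem:heavy}
For all row laws $P$ and $Q$,
\[
\sum_{(x,y)\in\mathcal H_Q}\big(Q(x,y)-P(x,y)\big)_+\le5\,\epsilon^{-10}\sqrt{d(P,Q)}.
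\]
\end{lem}
\begin{proof}See Appendix~\ref{app:heavy}.\end{proof}

\subsection{Robust Matching Using Synthetic Rows}
\label{sub:robust}
Fix a row law $Q$ and $t\in[m,2m]$, and put $z=\epsilon^4m$. In the \emph{padded model} we draw $K\sim\mathrm{Poisson}(t)$ true pairs from $Q$. Independently, we add to each side a $\mathrm{Poisson}(z)$ number of \emph{singles}, which are independent rows drawn from the corresponding marginal of $Q$. Both sides are then shuffled. Let $\Z=((x_i)_{i\le a},(y_j)_{j\le b})$ be the result, and let $M^\circ$ be the partial matching formed by the true pairs.

There are $\binom ak\binom bkk!$ partial matchings of size $k$. Hence the probability of observing $\Z$ with $M^\circ=M$ is
\begin{equation}
\frac{\exp(-t-2z)\,z^{a+b}}{a!\,b!}\prod_iQ_1(x_i)\prod_jQ_2(y_j)\prod_{(i,j)\in M}w_{ij},
\qquad w_{ij}=\frac{t}{z^2}L_Q(x_i,y_j).\label{eq:joint}
\end{equation}
The posterior of $M^\circ$ is therefore the monomer-dimer measure $\mu_w(M)\propto\prod_{e\in M}w_e$ on partial matchings. This measure is defined for any nonnegative weights, and so for any two lists of rows. Let $\pi_{ij}$ be the probability under $\mu_w$ that $(i,j)\in M$. Removing this edge from $M$ shows that $\pi_{ij}\le w_{ij}$.

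We soften the Bayes decision in the manner of~\cite{martins}. Let $\rho_i=(\rho_{ij})_j$ be the Euclidean projection of $\pi_i/\epsilon=(\pi_{ij}/\epsilon)_j$ onto $\{v\ge0:\sum_jv_j\le1\}$. Thus $\rho_i$ maximizes $\langle v,\pi_i\rangle-\frac\epsilon2\|v\|_2^2$ over this set, and $\rho_{ij}=(\pi_{ij}/\epsilon-\theta_i)_+$ for some $\theta_i\ge0$. Since projection is a contraction, we obtain
\begin{align}
\langle\rho_i,\pi_i\rangle&\ge\max_j\pi_{ij}-\epsilon/2,\label{eq:soft}\\
\rho_{ij}&\le w_{ij}/\epsilon\le2\epsilon\qquad\text{if }(x_i,y_j)\notin\mathcal H_Q,\label{eq:light}\\
|\rho_{ij}-\rho'_{ij}|&\le\|\pi_i-\pi'_i\|_1/\epsilon,\label{eq:lip}
\end{align}
where primes refer to a second array of weights.

The first lemma says that, for a suitable $t$, the singles do little harm.

\begin{lem}{\textbf{(Cost of Padding)}}
\label{lem:pad}
For every $Q$ there is $t_Q\in[(1+2\epsilon)m,(1+3\epsilon)m]$ such that, in the padded model with $t=t_Q$,
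\[
\E\sum_{e\in M^\circ}\rho_e\ge m\big(1-\err^*_{m'}(Q)-O(\epsilon)\big).
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:pad}.\end{proof}

The second lemma is the reason for adding them. It places no bound on the weights of true pairs, which may be exponentially large in $n$.

\begin{lem}{\textbf{(Stability of the Posterior)}}
\label{lem:stable}
Let $w,w'$ be nonnegative edge weights on a finite graph that agree on all edges not touching a vertex set $\U$. Let $M^\circ$ be any matching and let $\kappa>0$. If at most $h$ vertices $v$ have $\sum_{e\ni v,\,e\notin M^\circ}w_e>\kappa$, then
\[
\sum_e|\pi_e-\pi'_e|\le(4\kappa+6)|\U|+8h.
\]
\end{lem}
\begin{proof}See Appendix~\ref{app:stable}.\end{proof}

\begin{alg}{\textbf{(Robust Matching for $Q$)}}
\label{alg:match}
Given a database pair of size $m$, put $t=t_Q$ and proceed as follows.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item Draw $K\sim\mathrm{Poisson}(t)$. If $K\le(1+\epsilon)m$, output $\hat\sigma\equiv0$ and stop.
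\item Append $K-m$ synthetic true pairs drawn from $Q$, and append singles as in the padded model.
\item Compute $w$, $\pi$ and $\rho$ for the enlarged lists.
\item For original rows $i,j$, set $\hat\sigma(i)=j$ with probability $\rho_{ij}$. With the remaining probability set $\hat\sigma(i)=0$.
\end{enumerate}
\end{alg}

Let $\B$ be a database pair of size $m-1$. Append a row $x$ to its first side and a row $y$ to its second, and run Algorithm~\ref{alg:match}. We write $g_Q(\B,x,y)$ for the probability that the row $x$ is assigned to the row $y$. It does not depend on the order of the rows.

\begin{lem}{\textbf{(Robust Matching)}}
\label{lem:robust}
Let $\B$ be generated by $Q$ and have size $m-1$. Let $\B'$ be any random database pair of that size with $\W(\B,\B')\le\gamma m$. Then, for every row law $P$,
\[
\E\sum_{x,y}P(x,y)\,g_Q(\B',x,y)\ge1-\err^*_{m'}(Q)-O\big(\epsilon+\epsilon^{-13}\gamma+\epsilon^{-10}\sqrt{d(P,Q)}\big).
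\]
\end{lem}
\begin{proof}See Appendix~\ref{app:robust}.\end{proof}

\subsection{Distribution-Agnostic De-Anonymization Scheme}
\label{sub:scheme}
For each $Q\in\mathcal Q$, fix a minimizer $Q^\star$ of $\err^*_{m'}$ over all row laws within $d$-distance $\epsilon^{22}$ of $Q$. It exists because this set is compact by \eqref{eq:dTV}. Choosing the most favorable nearby law avoids the need for a quantitative continuity bound on the oracle error.

\begin{alg}{\textbf{(De-Anonymization Scheme $\psi$)}}
\label{alg:full}
Run Algorithm~\ref{alg:select} on $\D$ to obtain $\hat Q$. Then run Algorithm~\ref{alg:match} for $\hat Q^\star$ on the same $\D$.
\end{alg}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sub:proof}
Fix $P\in\mathcal P$. By symmetry, $1-\err_m(\psi,P)$ is the probability that Algorithm~\ref{alg:full} recovers the first true pair. Let $\B'$ consist of the other $m-1$ true pairs. Let $\tilde\D$ be $\B'$ together with a new independent pair drawn from $P$. Up to row order, $\tilde\D$ has the law of $\D_P$, and it differs from the actual input in at most one row per side.

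By Lemma~\ref{lem:select}(a), we may select $\hat Q$ from $\tilde\D$ instead of the actual input, at the cost of a factor $\exp(-4\epsilon)$. The first true pair is then independent of $(\B',\hat Q)$, so
\begin{equation}
1-\err_m(\psi,P)\ge\exp(-4\epsilon)\;\E\sum_{x,y}P(x,y)\,g_{\hat Q^\star}(\B',x,y).\label{eq:ghost}
\end{equation}

By Lemma~\ref{lem:select}(b) and Markov's inequality, $d(P,\hat Q)\le\epsilon^{22}$ with probability at least $1-11\epsilon$. Condition on a value $\hat Q=Q$ with this property. Then $P$ is a candidate in the definition of $Q^\star$, so
\[
\err^*_{m'}(Q^\star)\le\err^*_{m'}(P),\qquad d(P,Q^\star)\le2\epsilon^{22}.
\]
By the triangle inequality, the conditional law of $\tilde\D$ is within $\W$-distance $(\xi_Q+2\epsilon^{22})m$ of the law of $\D_{Q^\star}$. Deleting one true pair from each increases $\Delta$ by at most $2$. Hence Lemma~\ref{lem:robust} applies to $Q^\star$ and the conditional law of $\B'$, with $\gamma=\xi_Q+2\epsilon^{22}+2/m$. Since $2/m\le\epsilon^{22}$ by \eqref{eq:cond}, it gives
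\[
\E\Big[\sum_{x,y}P(x,y)\,g_{Q^\star}(\B',x,y)\,\Big|\,\hat Q=Q\Big]\ge1-\err^*_{m'}(P)-O(\epsilon+\epsilon^{-13}\xi_Q).
\]
Now average over $Q$, using $g\ge0$ for the excluded values and Lemma~\ref{lem:select}(c) for $\xi_Q$. The expectation in \eqref{eq:ghost} is at least $1-\err^*_{m'}(P)-O(\epsilon)$, and \eqref{eq:main} follows.\qed

\subsection{Column Repetition Setting}
\label{sub:rep}
\begin{proof}[Proof of Theorem~\ref{thm:rep}]
Suppose that a true pair is produced by one of $N_0$ known procedures, each making at most $\ell$ draws from unknown probability vectors that have $k$ entries in total. Round each vector to a probability vector with entries in multiples of $1/\lceil k\ell/r\rceil$. This changes the law of each draw by at most $r/\ell$ in total variation. Coupling the draws gives
\begin{equation}
N(\mathcal P,r)\le N_0\,(k\ell/r+2)^k.\label{eq:cover}
\end{equation}
In Definition~\ref{def:rep} we have $N_0=(s_{\max}+1)^n$, $\ell=n(s_{\max}+1)$ and $k=|\mathcal X|+|\mathcal X|^2$. Take $\epsilon=m^{-1/49}$. Then $\ln(2N)=m^{o(1)}$, so \eqref{eq:cond} holds for large $n$. Also $\max(4,c)\epsilon\le\eta$ for large $n$. This proves (a).

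For (b), we claim that for every $Q$, every $\epsilon\in(0,1/4]$ and $\lfloor m/2\rfloor\ge\epsilon^{-3}$,
\begin{equation}
Q\big(L_Q<\epsilon^{10}\lfloor m/2\rfloor\big)-O(\epsilon)\le\err^*_m(Q)\le Q(L_Q<m/\epsilon)+\epsilon.\label{eq:spectrum}
\end{equation}
For the upper bound, assign row $i$ to $j$ if $j$ is the only index with $L_Q(X_i,Y_j)\ge m/\epsilon$. By Markov's inequality, each wrong index passes this test with probability at most $\epsilon/m$. For the lower bound, Lemma~\ref{lem:pad} and \eqref{eq:light} give
\[
m\big(1-\err^*_{m'}(Q)-O(\epsilon)\big)\le t_Q\big(Q(\mathcal H_Q)+2\epsilon\big).
\]
Thus $\err^*_{2m}(Q)\ge\err^*_{m'}(Q)\ge1-Q(\mathcal H_Q)-O(\epsilon)$, and we replace $m$ by $\lfloor m/2\rfloor$.

Apply \eqref{eq:spectrum} to $Q=P_{S^n}$ and average over $S^n$. Under the joint law of the pattern and a true pair, $\imath_{P_{S^n}}$ is a sum of $n$ i.i.d.\ terms with mean $C$ and variance $V$. Let $n\to\infty$ and then $\epsilon\to0$. By the law of large numbers and the central limit theorem, both $\bar\err^*_m$ and $\bar\err^*_{2m}$ tend to $0$ for $R<C$, tend to $1$ for $R>C$, and equal the right side of \eqref{eq:normal} when $V>0$. Finally, (a) gives $\bar\err^*_m\le\bar\err_m(\psi)\le\bar\err^*_{2m}+\eta$.
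\end{proof}

\begin{rem}{\textbf{(Richer Models)}}
By \eqref{eq:cover}, the bound \eqref{eq:rep} holds for any model in which $\ln N_0$, $k$ and $\ln\ell$ are at most $2^{o(n)}$. This allows an unknown reordering of the columns, different distributions in every column, and memory of order $o(n)$ in the data and the noise. It also allows an independent repetition pattern in each row, drawn from an unknown $p_S$, a model for which~\cite{BEknown} gives bounds on the capacity. There the oracle knows the distributions but not the individual patterns.
\end{rem}

\section{Large-Class Regime}
\label{sec:large}
If only the capacity is to be preserved, the class may be larger and the approximation coarser. The next theorem extends the two-database case of~\cite[Corollary~2]{WH} from Gaussian laws to the setting of arbitrary row laws, and it does not require the true law to be on the list.

\begin{thm}{\textbf{(Matching With a Large List)}}
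\label{thm:first}
Let $\mathcal Q$ be a list of $N$ row laws. Let $\psi$ output a permutation $\tau$ maximizing $\max_{Q\in\mathcal Q}\prod_iQ(X_i,Y_{\tau(i)})$. For every row law $P$ and every $\lambda>0$,
\begin{equation}
\lambda\,\err_m(\psi,P)\le\frac{4\log N}{m}+6+\min_{Q\in\mathcal Q}D(P\|Q)+\E(\log m+\lambda-\imath_P)_+.\label{eq:first}
\end{equation}
In particular, if $\log N=o(m\log m)$, $\min_QD(P\|Q)=o(n)$ and $\imath_P/n\to C$ in probability, then the error vanishes at every growth rate $0<R<C$.
\end{thm}

This removes the i.i.d.\ and memoryless assumptions of~\cite{BE} on the data and the noise.

\begin{cor}{\textbf{(Stationary Ergodic Databases)}}
\label{cor:ergodic}
Let each user have an independent copy of an unknown stationary ergodic process $(X_j,Y_{j,1},\dots,Y_{j,s_{\max}})_{j\ge1}$ over $\mathcal X^{s_{\max}+1}$. Let $S^n$ be an independent i.i.d.\ pattern common to all users. The user's two rows are $X^n$ and the concatenation of $\tilde Y_j=(Y_{j,1},\dots,Y_{j,S_j})$, $j\in[n]$. Put $C=\lim\frac1nI(X^n;\tilde Y^n|S^n)$. One seedless scheme, depending only on $m,n,\mathcal X,s_{\max}$, has vanishing error whenever $0<R<C$. For $R>C$ the oracle error tends to $1$.
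\end{cor}
\begin{proof}[Proof of Theorem~\ref{thm:first} and Corollary~\ref{cor:ergodic}]See Appendix~\ref{app:first}.\end{proof}

The scale $m$ in Theorem~\ref{thm:main} and the scale $m\log m$ in Theorem~\ref{thm:first} are both the best possible.

\begin{thm}{\textbf{(Sharpness of the Entropy Conditions)}}
\label{thm:sharp}
\begin{enumerate}[label=\textbf{(\alph*)}]
\item For $m\ge2$ and $k\in[m]$ there is a class of $2^k$ row laws such that every seedless scheme satisfies, for some $P$ in the class and all $\ell\ge m$,
\[
\err_m(\psi,P)\ge\err^*_\ell(P)+\frac{k}{11m}-\frac{\ell-m}{2m}.
\]
\item Let $0<R<C$ and $0<\beta<1/2$, and let $m$ have growth rate $R$. There are classes $\mathcal P_n$ with $\log|\mathcal P_n|\le(2\beta C/R+o(1))\,m\log m$ on which $\imath_P/n\to C$ in probability uniformly, yet every seedless scheme has $\max_{P\in\mathcal P_n}\err_m(\psi,P)\ge\beta-o(1)$.
\end{enumerate}
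\end{thm}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

\section{Conclusion}
\label{sec:conclusion}
An attacker who has no seeds, and knows the row law only up to a class of entropy $o(m)$, matches asymptotically at least as well as an informed attacker facing $(1+o(1))m$ rows. With entropy $o(m\log m)$ the attacker still reaches capacity. Keeping the distributions and the repetition pattern secret therefore offers almost no protection in the column repetition model, even at the threshold. Two questions remain. Our schemes are not computationally efficient, and the exponents in Theorem~\ref{thm:main} are far from practical. Also, we have not shown that the factor $1+4\epsilon$ in \eqref{eq:main} can be dropped for general classes, although \eqref{eq:normal} drops it in the column repetition model when $V>0$.

\appendix

\subsection{Proof of Lemma~\ref{lem:select}}
\label{app:select}
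(a) Each score $u(Q)$ changes by at most $2$. So each weight, and the sum of the weights, changes by a factor of at most $\exp(2\epsilon)$.

(b) Condition \eqref{eq:cond} says that $\ln(2N)\le r^2m$. Choose $Q_0\in\mathcal Q$ with $\TV(P,Q_0)\le r$, so that $d(P,Q_0)\le2r$. Propositions~\ref{prop:dual} and~\ref{prop:conc} give
\[
\E u(Q_0)\le\sqrt{2m\ln(2N^2)}+2rm\le4rm.
\]
Given $\D$, the law of $\hat Q$ minimizes the mean score minus $1/\epsilon$ times the entropy in nats. Comparing it with the point mass at $Q_0$ gives $\E[u(\hat Q)|\D]\le u(Q_0)+(\ln N)/\epsilon$. As $r\le\epsilon$, we get $\E u(\hat Q)\le5rm$. By the choice of $\mathcal F$, we have $m\,d(Q_0,\hat Q)\le u(Q_0)+u(\hat Q)$. Hence $\E\,d(P,\hat Q)\le2r+4r+5r$.

(c) For each $Q$, let $\phi_Q$ be a $1$-Lipschitz function with $\E\phi_Q(\D_P)=0$ and $\E[\phi_Q(\D_P)|\hat Q=Q]=m\xi_Q$. It exists by Proposition~\ref{prop:dual}. Then
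\[
m\,\E\xi_{\hat Q}=\E\phi_{\hat Q}(\D_P)\le\E\max_Q|\phi_Q(\D_P)|\le\sqrt{2m\ln(2N)}\le2rm.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:heavy}}
\label{app:heavy}
Put $\alpha=\epsilon^{10}$, $d=d(P,Q)$ and $\mathcal S=\{(x,y)\in\mathcal H_Q:Q(x,y)>P(x,y)\}$. We must bound $Q(\mathcal S)-P(\mathcal S)$.

Let $G$ be the bipartite graph on the $2m$ rows of $\D_Q$ that joins two rows when their values form a pair in $\mathcal S$. Its number of edges satisfies
\[
\E|G|=mQ(\mathcal S)+m(m-1)(Q_1\times Q_2)(\mathcal S).
\]
For every $x$ we have $\sum_yQ_2(y)L_Q(x,y)\le1$, and so $Q_2\{y:(x,y)\in\mathcal S\}\le1/(\alpha m)$. The same holds with the sides exchanged. Given the value of a row, its degree is therefore at most $1$ plus a binomial variable of mean at most $1/\alpha$. Hence its degree has second moment at most $1+3/\alpha+1/\alpha^2\le5/\alpha^2$.

In $\D_P$, keep each row independently, with probability $\min(1,Q_1(x)/P_1(x))$ for a row $x$ of the first side and $\min(1,Q_2(y)/P_2(y))$ for a row $y$ of the second. Let $G'$ be the graph defined by $\mathcal S$ on the kept rows. Rows that are not partners are independent, so
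\[
\E|G'|\le mP(\mathcal S)+m(m-1)(Q_1\times Q_2)(\mathcal S).
\]
The expected number of discarded rows is $m(\TV(P_1,Q_1)+\TV(P_2,Q_2))$, which is at most $md$ by \eqref{eq:dTV}.

Couple $\D_P$ and $\D_Q$ optimally. Outside a set $\U$ with $\E|\U|\le2md$, the rows of $\D_Q$ map injectively to kept rows of $\D_P$ with the same side and value. Thus $|G|\le|G'|+\sum_{v\in\U}\deg_G(v)$. By the Cauchy--Schwarz inequality,
\[
m\big(Q(\mathcal S)-P(\mathcal S)\big)\le\E|G|-\E|G'|\le\sqrt{2md\cdot2m\cdot5/\alpha^2}\le5m\sqrt d/\alpha.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:pad}}
\label{app:pad}
Let $T$ be the set of positions of the singles, and let $p_t$ denote the law of the padded model. Let $f(t)=H(T|\Z)$ under $p_t$, in nats. We will find a $t$ at which knowing $T$ is of little use for matching.

\emph{Choice of $t$.} Bound $f(t)$ by the cross-entropy with the law that marks each row independently with probability $z/(t+z)$. For $t\le2m$ this gives
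\[
0\le f(t)\le2z\ln\frac{t+z}{z}+2t\ln\frac{t+z}{t}\le2z\big(\ln(1+2\epsilon^{-4})+1\big)=O(\epsilon^3m).
\]
We check below that $f$ is differentiable. By the mean value theorem, there is $t=t_Q\in[(1+2\epsilon)m,(1+3\epsilon)m]$ with $f'(t)=O(\epsilon^2)$. Chebyshev's inequality gives
\begin{equation}
\Pr\big((1+\epsilon)m<K<(1+4\epsilon)m\big)\ge1-\frac{2}{\epsilon^2m}\ge1-2\epsilon.\label{eq:K}
\end{equation}

\emph{The derivative is a divergence.} The pair $(\Z,T)$ determines the number $k$ of true pairs, and \eqref{eq:joint} gives $\partial_tp_t(\Z,T)=(k/t-1)p_t(\Z,T)$. The measure $p^+=(k/t)p_t$ is the padded model with $K+1$ true pairs in place of $K$. Write $\E^+$ for its expectation. Since $\sum_T\partial_tp_t(T|\Z)=0$, differentiating $f(t)=-\sum p_t(\Z,T)\ln p_t(T|\Z)$ yields
\begin{equation}
f'(t)=\E^+[-\ln p_t(T|\Z)]-f(t).\label{eq:deriv}
\end{equation}
To justify termwise differentiation, note that a value of $\Z$ with $\ell$ rows in total contributes at most $(1+\ell/t)\,\ell\,p_t(\Z)$ to the derivative in absolute value. The total number of rows has exponential tails, locally uniformly in $t$.

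Under $p^+$, let $J$ be a uniformly chosen edge of $M^\circ$. Deleting its two rows leaves a sample from $p_t$. Given the remaining lists, the positions and values of the deleted rows are independent of which remaining rows are singles. Hence $\E^+[-\ln p^+(T|\Z,J)]=f(t)$, and \eqref{eq:deriv} becomes
\[
f'(t)=\E^+\ln\frac{p^+(T|\Z,J)}{p_t(T|\Z)}.
\]
Draw $T'$ from $p_t(\cdot|\Z)$, independently of everything else given $\Z$. The last display is the relative entropy, in nats, between the laws of $(\Z,J,T)$ and $(\Z,J,T')$ under $p^+$. By Pinsker's inequality, their total variation distance is $O(\epsilon)$.

\emph{A good rule.} Delete the rows in $T$ and apply the oracle scheme for $Q$ to what remains. Under $p^+$ this recovers $J$ with probability $1-\E\,\err^*_{K+1}(Q)$. By \eqref{eq:K} and monotonicity, this is at least $1-\err^*_{m'}(Q)-2\epsilon$. Using $T'$ in place of $T$ lowers the probability by at most $O(\epsilon)$, and gives a randomized rule that depends on $\Z$ alone.

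Since $p^+=(k/t)p_t$, the expected number of true pairs that this rule recovers under $p_t$ is $t$ times its probability of recovering $J$ under $p^+$. No rule recovers more than $\E\sum_i\max_j\pi_{ij}$ true pairs on average. As $t\ge m$, it follows that
\[
\E\sum_i\max_j\pi_{ij}\ge m\big(1-\err^*_{m'}(Q)-O(\epsilon)\big).
\]
Finally, $\E\sum_{e\in M^\circ}\rho_e=\E\sum_i\langle\rho_i,\pi_i\rangle$. By \eqref{eq:soft}, this is smaller than the left side above by at most $\epsilon(t+z)/2=O(\epsilon m)$.\qed

\subsection{Proof of Lemma~\ref{lem:stable}}
\label{app:stable}
Let $w^0$ be obtained from $w$, or equivalently from $w'$, by setting to zero the weights of all edges touching $\U$. Let $\pi^0$ be its edge marginals. Call $v$ \emph{bad} if $\sum_{e\ni v,\,e\notin M^\circ}w^0_e>\kappa$. There are at most $h$ bad vertices. Using only this fact, we show that
\begin{equation}
\sum_e|\pi_e-\pi^0_e|\le(2\kappa+3)|\U|+4h.\label{eq:half}
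\end{equation}
The same bound then holds for $\pi'$, and the lemma follows from the triangle inequality.

Draw $M_1\sim\mu_w$ and $M_2\sim\mu_{w^0}$ independently. Their symmetric difference consists of vertex-disjoint alternating paths and cycles. Since $M_2$ avoids $\U$, each component meeting $\U$ is a path with an end in $\U$. Let $\Gamma$ be the edge set of these at most $|\U|$ paths. Exchanging $M_1$ and $M_2$ on all other components is a probability-preserving involution. It fixes $\Gamma$ and reverses the sign of $\one_{e\in M_1}-\one_{e\in M_2}$ for each $e\notin\Gamma$. Therefore $\sum_e|\pi_e-\pi^0_e|\le\E|\Gamma|$.

Call an edge \emph{ordinary} if it is not in $M^\circ$ and neither of its ends is bad or in $\U$. Consider a configuration $(M_1,M_2)$, a vertex $u\in\U$, and an ordinary edge $\{v,v'\}$ on the path starting at $u$, with $v$ nearer to $u$. Remove this edge from the matching that contains it. The old configuration has $w^0_{vv'}$ times the probability of the new one.

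In the new configuration the path from $u$ ends at $v$. So the new configuration and $u$ determine $v$, and the parity of the path length determines which matching lost the edge. Together with $v'$, they determine the old configuration. Sum over $v'$, over $u$, and over new configurations. Since $v$ is not bad, the expected number of ordinary edges in $\Gamma$ is at most $\kappa|\U|$.

At most $|\U|$ edges of $\Gamma$ touch $\U$, and at most $2h$ touch a bad vertex. Hence $\E|\Gamma\setminus M^\circ|\le(\kappa+1)|\U|+2h$. No two consecutive edges of a path lie in $M^\circ$, so $|\Gamma\cap M^\circ|\le|\Gamma\setminus M^\circ|+|\U|$. Adding these bounds proves \eqref{eq:half}.\qed

\subsection{Proof of Lemma~\ref{lem:robust}}
\label{app:robust}
Write $G(\B)=\sum_{x,y}Q(x,y)g_Q(\B,x,y)$. Couple $\B$ and $\B'$ optimally. Independently draw $K$, the singles, and an i.i.d.\ sequence of pairs from $Q$, which we call \emph{probes}. Let $A$ be the event $K>(1+\epsilon)m$.

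On $A$, let $\Z$ consist of $\B$, the first $K-m+1$ probes, and the singles. Let $\Z'$ be the same with $\B'$ in place of $\B$. Order the rows so that $\Z$ and $\Z'$ differ on a set $\U$ of $\Delta(\B,\B')$ rows. Off $A$, let $\Z$ consist of $K$ probes and the singles. Up to row order, $\Z$ is a sample from the padded model.

In the definition of $G$, the appended pair $(x,y)$ and the $K-m$ synthetic pairs are exchangeable, and we identify them with the probes. Thus
\begin{equation}
\E G(\B)=\E\Big[\frac{\one_A}{K-m+1}\sum_{e\text{ probe}}\rho_e\Big],\qquad
\E G(\B')=\E\Big[\frac{\one_A}{K-m+1}\sum_{e\text{ probe}}\rho'_e\Big],\label{eq:probes}
\end{equation}
where $\rho$ and $\rho'$ are computed from $\Z$ and $\Z'$.

\emph{The value for $\B$.} All $K$ true pairs of $\Z$ are exchangeable. So $\E G(\B)=\E[\one_A\bar\rho]$, where $\bar\rho\in[0,1]$ is the average of $\rho_e$ over $M^\circ$, taken to be $0$ if $K=0$. We have $\E[K\bar\rho]\le m\E\bar\rho+\E|K-m|$, and $\E|K-m|\le3\epsilon m+\sqrt{2m}=O(\epsilon m)$. Lemma~\ref{lem:pad} and \eqref{eq:K} now give
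\begin{equation}
\E G(\B)\ge1-\err^*_{m'}(Q)-O(\epsilon).\label{eq:step1}
\end{equation}

\emph{From $\B$ to $\B'$.} Two rows on opposite sides of $\Z$ that are not partners are independent, so $L_Q$ has mean $1$ on them. The expected number of such row pairs is $(t+z)^2$. Hence
\[
\E\sum_{e\notin M^\circ}w_e=\frac{t(t+z)^2}{z^2}=O(\epsilon^{-8}m).
\]
On $A$, apply Lemma~\ref{lem:stable} with $\kappa=\epsilon^{-11}$ and $h=\frac2\kappa\sum_{e\notin M^\circ}w_e$. Since $\E h=O(\epsilon^3m)$ and $\E\Delta(\B,\B')\le\gamma m$,
\[
\E\Big[\one_A\sum_e|\pi_e-\pi'_e|\Big]=O(\epsilon^{-11}\gamma+\epsilon^3)\,m.
\]
On $A$ there are more than $\epsilon m$ probes, and they occupy distinct rows. By \eqref{eq:lip} and \eqref{eq:probes}, we may divide this bound by $\epsilon^2m$ to get
\begin{equation}
|\E G(\B)-\E G(\B')|=O(\epsilon^{-13}\gamma+\epsilon).\label{eq:step2}
\end{equation}

\emph{From $Q$ to $P$.} We have $0\le g_Q\le1$, and $g_Q(\B',x,y)\le2\epsilon$ for $(x,y)\notin\mathcal H_Q$ by \eqref{eq:light}. So Lemma~\ref{lem:heavy} gives, for every value of $\B'$,
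\[
\sum_{x,y}\big(Q(x,y)-P(x,y)\big)g_Q(\B',x,y)\le5\epsilon^{-10}\sqrt{d(P,Q)}+2\epsilon.
\]
Combining this with \eqref{eq:step1} and \eqref{eq:step2} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:first} and Corollary~\ref{cor:ergodic}}
\label{app:first}
Relabel $\mathbf Y$ so that $\sigma$ is the identity, and put $\imath_i=\imath_P(X_i,Y_i)$. Let $Q_0\in\mathcal Q$ minimize $D(P\|Q)$, which we may assume is finite. Let $(\hat Q,\tau)$ be the maximizer found by the scheme, and let $F$ be the set of fixed points of $\tau$. The likelihood of $(\hat Q,\tau)$ is at least that of $(Q_0,\mathrm{id})$. Since $\tau$ permutes the complement of $F$, this can be written as
\[
\sum_{i\notin F}(\imath_i-\log m)\le\sum_{i=1}^m\log\frac{P}{Q_0}(X_i,Y_i)+\sum_{i\in F}\log\frac{\hat Q}{P}(X_i,Y_i)+\sum_{i\notin F}\log\frac{\hat Q(X_i,Y_{\tau(i)})}{mP_1(X_i)P_2(Y_{\tau(i)})}.
\]
The first sum on the right has mean $mD(P\|Q_0)$. The second is at most $\log\sum_Q\prod_i(1+\frac QP(X_i,Y_i))$, whose mean is at most $\log N+m$ by Jensen's inequality.

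For the third sum, properly $3$-color the arcs $(i,\tau(i))$ along each nontrivial cycle of $\tau$. Each color class is a family of arcs in which no index occurs twice. Its contribution is at most
\[
\log\sum_{Q\in\mathcal Q}\sum_{\mathcal M}\prod_{(i,j)\in\mathcal M}\frac{Q(X_i,Y_j)}{mP_1(X_i)P_2(Y_j)},
\]
where $\mathcal M$ runs over all such families, including the empty one. Within a family the factors are independent with means at most $1/m$, and there are at most $m^{2k}/k!$ families of $k$ arcs. By Jensen's inequality the display has mean at most $\log N+m/\ln2$. Altogether,
\[
\E\sum_{i\notin F}(\imath_i-\log m)\le mD(P\|Q_0)+4\log N+6m.
\]
Now sum $\lambda\le(\imath_i-\log m)+(\log m+\lambda-\imath_i)_+$ over $i\notin F$, take expectations and divide by $m$. This proves \eqref{eq:first}.

For the last assertion take $\lambda=n(C-R)/2$. Since $\Pr(\imath_P<-s)\le2^{-s}$, we have $\E(-\imath_P)_+\le2$. The last term of \eqref{eq:first} is thus at most
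\begin{equation}
(\log m+\lambda)\Pr(\imath_P<\log m+\lambda)+2=o(n),\label{eq:tail}
\end{equation}
and the other terms are $o(n)$ by assumption.

For the corollary, enumerate as $U_1,U_2,\dots$ all processes over $\mathcal X^{s_{\max}+1}$ made of i.i.d.\ blocks of some fixed length with positive rational block probabilities. Let $U=\sum_k2^{-k}U_k$. For a stationary process $\nu$, the laws of the first $n$ letters satisfy $D(\nu^{(n)}\|U^{(n)})\le k+D(\nu^{(n)}\|U_k^{(n)})$. Divided by $n$, the right side tends to the per-letter cross-entropy of one block minus the entropy rate of $\nu$. This is arbitrarily small for suitable $k$, so $D(\nu^{(n)}\|U^{(n)})=o(n)$.

Let $\mathcal Q$ consist of the row laws obtained from $U^{(n)}$ under all $(s_{\max}+1)^n$ patterns. Let $P_{s^n}$ be the true row law given the pattern. By data processing, $\min_QD(P_{s^n}\|Q)=o(n)$ uniformly in $s^n$.

The process $(X_j,S_j,\tilde Y_j)_j$ is stationary and ergodic, being a letterwise function of an ergodic process and an independent i.i.d.\ process. Moreover
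\[
\imath_{P_{S^n}}=\log\frac{p(X^n,S^n,\tilde Y^n)}{p(X^n)\,p(S^n,\tilde Y^n)}.
\]
By the Shannon--McMillan--Breiman theorem~\cite[Theorem~16.8.1]{cover}, $-\frac1n\log$ of each of these three probabilities converges almost surely to the corresponding entropy rate. Hence $\imath_{P_{S^n}}/n\to C$. Averaging \eqref{eq:first} and \eqref{eq:tail} over $S^n$ gives achievability, and averaging \eqref{eq:spectrum} gives the converse.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
\label{app:sharp}
(a) Let $X=(u,v)$ be uniform on $[m]\times\{0,1\}$ and let $Y=(u,v\oplus\theta_u)$. The class is indexed by the vectors $\theta\in\{0,1\}^m$ with $\theta_u=0$ for $u>k$. Let $\nu$ be the number of rows of $\mathbf X$ equal to $X_I$. Given $\theta$ and the data, the partner of $X_I$ is uniform among $\nu$ rows. So the oracle error is $1-\E[1/\nu]$ for every $\theta$. Each additional row changes $\nu$ with probability $1/(2m)$, and thus $\err^*_\ell-\err^*_m\le(\ell-m)/(2m)$.

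Now draw $\theta$ uniformly. Consider the event that $X_I=(u,v)$ has $u\le k$, that exactly one other row of $\mathbf X$ has first coordinate $u$, and that this row is $(u,v\oplus1)$. Its probability is
\[
\frac km\cdot\frac{m-1}{2m}\Big(1-\frac1m\Big)^{m-2}=\frac{k}{2m}\Big(1-\frac1m\Big)^{m-1}\ge\frac{2k}{11m}.
\]
On this event $\nu=1$. But flipping $\theta_u$ and exchanging the two partners leaves the data unchanged, so any scheme succeeds with conditional probability at most $1/2$. Off the event it succeeds with conditional probability at most $1/\nu$. Its error averaged over $\theta$ is therefore at least $\err^*_m+k/(11m)$, which proves (a).

(b) Let $\mathbb F$ be the field with $2^{\lceil nC\rceil}$ elements and let $k=\lceil2\beta m\rceil$. Let $X=(u,v)$, where $u\sim\mathrm{Bernoulli}(\beta)$ and $v$ is independent and uniform on $\mathbb F$. Put $Y=X$ if $u=0$ and $Y=(1,\theta(v))$ if $u=1$, where $\theta$ is a polynomial over $\mathbb F$ of degree less than $k$. There are $|\mathbb F|^k$ such polynomials, which gives the stated size bound.

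Draw $\theta$ uniformly. Its values at any $k$ distinct points are independent and uniform. With probability $1-o(1)$, at most $k$ rows of $\mathbf X$ have $u=1$. Given such an $\mathbf X$, consider the rows with $u=1$ whose value occurs only once. Their partners are i.i.d.\ and independent of the partners of all other rows. By exchangeability, any scheme matches at most one of these rows correctly on average. Since $m/|\mathbb F|\to0$, their expected number is $(\beta-o(1))m$. The error averaged over $\theta$ is thus at least $\beta-o(1)$.

It remains to control $\imath_P$. It equals $\log(|\mathbb F|/(1-\beta))$ if $u=0$, and $\log(|\mathbb F|/(\beta\omega))$ if $u=1$, where $\omega=|\theta^{-1}(\theta(v))|$. Pairwise independence gives $\E\omega\le2$. Let $\mathcal P_n$ consist of the laws with $\E[\omega|\theta]\le n$. This excludes at most a fraction $2/n$ of the polynomials, so the worst-case error is still at least $\beta-o(1)$. For each law in $\mathcal P_n$ we have $\Pr(\omega>n^2)\le1/n$, so $\imath_P/n\to C$ in probability uniformly.\qed

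\end{document}
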